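# Deterministic Diffusion with the Exact Empirical Score Is a Minimax Optimal Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic diffusion model that uses the exact score of its training set returns the training set. We ask what happens in the deterministic diffusion algorithm of Elamvazhuthi, Zhang, Jacobs, Oymak and Pasqualetti, where the training points repel each other through a Gaussian kernel. We show, on the torus, that reversing the exact empirical vector field generalizes. The output converges in Kullback–Leibler divergence to every data density of finite entropy, including densities that vanish on open sets, with a sample size polynomial in the inverse kernel width. For positive densities of any Hölder smoothness $s>0$, it attains the minimax rate $N^{-s/(2s+d)}$ in $L^2$ and total variation, with no logarithmic loss. It simultaneously attains the minimax 2-Wasserstein rate, up to $\sqrt{\log N}$ when $d=2$. We also compute the exact asymptotic variance. It is that of a Fourier cutoff whose window at each point is swept out by the flow of the porous medium equation.

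## 1 Introduction

Score based generative models (Song et al. 2020) are trained on finitely many points, and a perfect fit of the empirical score makes them memorize those points (Baptista et al. 2025). Stopping the reverse process early gives a Gaussian kernel density estimator, which cannot exploit more than two derivatives of the data density.

Statistical guarantees have therefore relied on replacing the empirical score. Oko, Akiyama, and Suzuki (2023) and Bonis, Pham Ngoc, and Tran (2026) constrain the class in which it is fitted. Zhang et al. (2024) and Cai and Li (2025) threshold it, and obtain nearly optimal rates for smoothness at most two. Dou et al. (2024) and Miyatake (2026) obtain sharp rates at higher smoothness using specially constructed score estimators.

Elamvazhuthi et al. (2024) change the forward process instead. Following the blob method (Carrillo, Craig, and Patacchini 2019), they let the training points repel each other, and then reverse the resulting vector field from uniform noise. Their error analysis concerns the limit of infinitely many points and zero kernel width, under a Lipschitz hypothesis. This leaves a basic question. *What does the algorithm generate from $N$ samples if its vector field is learned perfectly?*

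Much is known about the forward process. For suitable kernels and data, the particles converge to the porous medium equation when each has many neighbors (Oelschläger 1990; Kim and Park 2026). At fixed kernel width, solutions with an $L^p$ density, $p>1$, converge weakly to the uniform distribution (Lin and Rigollet 2026). These results do not identify the generated density, which is the Jacobian of the particle flow at points outside the training set. The closest work is that of Daneshmand and Soleymani (2025), who reverse a Coulomb-type particle flow. Their guarantee is asymptotic, in the mean-field limit, and has no rate. Estimating a density by the Jacobian of a flow of the sample goes back at least to Tabak and Vanden-Eijnden (2010).

We answer the question for the continuous-time algorithm on the torus.

- The output is consistent in Kullback–Leibler divergence for every density of finite entropy (Theorem 5.3). For other densities this divergence is infinite.
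- For positive Hölder densities, the output is minimax optimal at every smoothness (Theorem 5.8). The kernel remains Gaussian and the score is not modified. The generating map is bi-Lipschitz uniformly in $N$, with high probability.
- The asymptotic variance has an explicit formula, which shows that the algorithm refines its resolution where the data are dense (Theorem 5.9).

Section 2 recalls the stochastic case and the minimax rates. Section 3 describes the algorithm, and Section 4 fixes notation. Section 5 contains the results and their proofs.

## 2 Background

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the uniform distribution as noise. Let $x_1,x_2,\dots$ be independent samples from a density $f$, and let $\mu_0=\frac1N\sum_{i\le N}\delta_{x_i}$.

The stochastic forward process started from $\mu_0$ has law $e^{t\Delta}\mu_0$, and its exact reversal, stopped at time $t$, returns this law. For bounded nonconstant $f$, the $L^2$ bias is at least of order $\min(t,1)$. For small $t$, the integrated variance is of order $t^{-d/2}/N$. The $L^2$ risk is therefore at least of order $N^{-2/(4+d)}$, however smooth $f$ is.

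Let $\mathcal F(s,L)$ be the class of densities with $\|f\|_{C^s}\le L$ and $f\ge1/L$. Its minimax rate in $L^1$ and $L^2$ is $N^{-s/(2s+d)}$ (see Giné and Nickl 2016). In the 2-Wasserstein distance $W_2$, the rate is $N^{-(s+1)/(2s+d)}$ for $d\ge3$. It is $N^{-1/2}$ for $d\le2$, up to a logarithm when $d=2$ (Niles-Weed and Berthet 2022). We use these rates only as benchmarks.

## 3 Deterministic Diffusion with the Empirical Score

Let $K_\epsilon$ be the periodization of $(4\pi\epsilon^2)^{-d/2}e^{-|z|^2/4\epsilon^2}$. Its Fourier coefficients are $e^{-\epsilon^2|k|^2}$, for $k\in2\pi\mathbb Z^d$. The forward process of Elamvazhuthi et al. (2024), with zero potential, is

$$\dot X_i=v_t(X_i),\quad X_i(0)=x_i,\qquad v_t=-\nabla K_\epsilon*\mu_t,\quad \mu_t=\frac1N\sum_{i=1}^N\delta_{X_i(t)}.\tag{1}$$

Their network is trained to reproduce the reversed field at the particles. That field is available in closed form, and we use it directly:

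$$\dot Y=-v_{T-t}(Y),\qquad Y(0)\text{ uniform}.\tag{2}$$

Let $\Phi_t$ be the flow of $v$. Given the training set, the output $Y(T)=\Phi_T^{-1}(Y(0))$ has density

$$f_N=\det\nabla\Phi_T.$$

We follow the true density and the sampling error along this flow by setting $g_t=(\Phi_t)_\#f$ and $\xi_t=\mu_t-g_t=(\Phi_t)_\#\xi_0$. With $\Phi_t^*h=\det(\nabla\Phi_t)\,h\circ\Phi_t$,

$$f_N-f=\Phi_T^*(1-g_T).\tag{3}$$

We express both parameters through one large number $\Lambda$:

$$\ell=\log\Lambda,\qquad \epsilon=\frac{\sqrt{2\ell}}{\Lambda},\qquad T=\ell^2.\tag{4}$$

To motivate this choice, let $\lambda(k)=|k|^2e^{-\epsilon^2|k|^2}$. Then $\lambda\ge1$ for $2\pi\le|k|\le\Lambda$, and $\lambda<1$ for $|k|>\Lambda$. Formally linearizing about the uniform distribution gives $\hat f_N(k)\approx(1-e^{-T\lambda(k)})\hat\mu_0(k)$ for $k\ne0$, a nearly sharp cutoff at $\Lambda$. The same filtering lets boosting exceed the order of its base smoother (Bühlmann and Yu 2003). The difficulty here is that $f$ is far from uniform, $\mu_t$ is atomic, and the flow moves frequencies across the cutoff.

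## 4 Mathematical Preliminaries and Definitions

We identify objects on $\mathbb T^d$ with periodic objects on $\mathbb R^d$. We write $\|\cdot\|_{-1}$ for the $\dot H^{-1}$ norm, $p(D)$ for a Fourier multiplier, and

$$\mathrm{Op}[m]h(x)=\sum_km(x,k)\hat h(k)e^{ik\cdot x}.$$

Let $\mathrm{Ent}(f)=\int f\log f$. Put $\zeta=K_{\epsilon/\sqrt2}$ and $u_t=\zeta*\mu_t$, so that $v_t=-\zeta*\nabla u_t$. Throughout, $\Lambda$ is sufficiently large.

Fix a smooth radial $\chi$ with $\mathbf 1_{|k|\le1}\le\chi\le\mathbf 1_{|k|\le2}$. The letters $R,R',R_1,S,S_0$ denote powers of two. Set $P_R=\chi(D/R)$ and, for $R\ge2$, $\Delta_R=P_R-P_{R/2}=\psi_R(D)$. Note that $P_1h$ is the mean of $h$. We use Bernstein's inequalities for these blocks freely (Bahouri, Chemin, and Danchin 2011, Chapter 2).

By (4), for every $A\ge1$,

$$e^{-\epsilon^2|k|^2}\le|k|^{-A}\quad\text{if }|k|\ge A\Lambda.\tag{5}$$

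Since $|\hat\mu_t|\le1$, the parts of $u_t$ and $v_t$ above a frequency $S\ge A\Lambda$ are smaller than any prescribed power of $1/S$, in any fixed $C^j$ norm, once $A$ is large. We call such terms *negligible*.

From Lemma 5.4 onward we assume, for some $\beta,\delta\in(0,1)$, that

$$\|f\|_{C^\beta}\le L,\qquad f\ge1/L,\qquad N\ge\Lambda^{d+\delta}.\tag{A}$$

We also fix an arbitrary integer $n\ge1$. Constants, including those in $\lesssim$ and $\ell^C$, may then depend on $d,\beta,\delta,L,n$.

Under (A), let $\rho$ solve the porous medium equation

$$\partial_t\rho=\nabla\cdot(\rho\nabla\rho),\qquad\rho_0=f.\tag{6}$$

The maximum principle gives $1/L\le\rho\le L$, so the equation is uniformly parabolic. For small $\alpha>0$, the De Giorgi–Nash estimate bounds $\rho$ in the parabolic Hölder space $C^{3\alpha}$ on $[0,\infty)\times\mathbb R^d$. Interior Schauder estimates at scale $\sqrt t$ then give $\|\nabla^3\rho_t\|_\infty\lesssim t^{(3\alpha-3)/2}$ (Ladyzhenskaya, Solonnikov, and Ural'tseva 1968, Chapters III–V). We fix such an $\alpha$ with $3\alpha<\min(\beta,\delta/2)$. Splitting the time integral at $R^{-2}$ yields

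$$\sup_t\|\Delta_R\rho_t\|_\infty+R^2\int_0^\infty\|\Delta_R\rho_t\|_\infty\,dt\lesssim R^{-3\alpha}.\tag{7}$$

In particular $\int_0^\infty\|\nabla\rho_t\|_{C^{1+\alpha}}dt\lesssim1$, so the flow $\Psi_t$ of $-\nabla\rho$ is uniformly bi-Lipschitz.

Let $G$ be the event that

$$\|\Delta_R\xi_0\|_\infty\le\Lambda^{-3\alpha}(1+R/\Lambda)^{d+1}\quad\text{for all }R.$$

We have $\mathbb P(G^c)\le N^{-2}$. Indeed, $\Delta_R\xi_0(x)$ averages independent centered variables whose size and variance are $O(R^d)$, and it is $O(R^{d+1})$-Lipschitz in $x$. Bernstein's concentration inequality on a net of $(RN)^C$ points bounds its supremum by $C(y+\sqrt y)$ with probability at least $1-(RN)^{-2}$. Here $y=R^d\log(RN)/N\lesssim\ell\Lambda^{-\delta}(1+R/\Lambda)^{d+1}$.

With $w(R)=(1+R/\Lambda)^{d+2}$, we have on $G$

$$\|\Delta_R\mu_0\|_\infty\lesssim R^{-3\alpha}w(R),\qquad\|u_0-f\|_\infty\lesssim\Lambda^{-\alpha}.\tag{8}$$

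Finally, let $\|h\|_*^2=\sum_k(1+|k|^2/\Lambda^2)^{-d}|\hat h(k)|^2$. Since $\mathbb E|\hat\xi_0(k)|^2\le1/N$,

$$\mathbb E\|\xi_0\|_*^2\lesssim\frac{\Lambda^d}N,\qquad\mathbb E\big\||D|^{-1}\xi_0\big\|_*^2\lesssim\frac{\varrho_d}N,\tag{9}$$

where $\varrho_1=1$, $\varrho_2=\ell$, and $\varrho_d=\Lambda^{d-2}$ for $d\ge3$.

## 5 Analysis

We begin with general distributions. The first lemma is a commutator estimate of the kind used by Lions and Mas-Gallic (2001).

**Lemma 5.1.** *For every Lipschitz vector field $\omega$,*

$$\Big|\int\omega\cdot v_t\,d\mu_t+\int\omega\cdot u_t\nabla u_t\Big|\lesssim\epsilon\|\nabla\omega\|_\infty\|u_t\|_2\|\nabla u_t\|_2.$$

*Moreover, $E(t)=\|u_t-1\|_2^2$ satisfies $E'=-2\int|v_t|^2d\mu_t$.*

*Proof.* The sum equals $\iint(\omega(y)-\omega(x))\cdot\nabla u_t(y)\,\zeta(x-y)\,\mu_t(dx)\,dy$. Use $\operatorname{dist}(z,\mathbb Z^d)\zeta(z)\lesssim\epsilon K_\epsilon(z)$ and $\|K_\epsilon*\mu_t\|_2\le\|u_t\|_2$. For the last claim, differentiate $E+1=\int K_\epsilon*\mu_t\,d\mu_t$. □

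A Grönwall comparison with the population flow would require exponentially many samples. We instead count the possible flows. This works because the metric entropy of an analytic class is polylogarithmic in the precision (Kolmogorov and Tikhomirov 1959).

**Lemma 5.2.** *There is $A_d$ such that, for any density $f$ and any $N\ge\Lambda^{A_d}$, with probability at least $1-e^{-\sqrt N}$,*

$$\sup_{t\le T}\|\nabla\zeta*\xi_t\|_2\le\epsilon^2.$$

*Proof.* The kernel is entire, and $|\nabla^jK_\epsilon|\lesssim\epsilon^{-d-j}$ for $|\operatorname{Im}z|\lesssim\epsilon$. By Picard iteration in the maximum norm, any solution of (1) extends holomorphically to a disc of radius $\theta=c\epsilon^{d+2}$ about each real time. On this disc each particle moves by at most $\epsilon$. Thus $v$ is holomorphic and $O(\epsilon^{-d-1})$ on the polydisc of radius $\theta$ about each point of $[0,T]\times\mathbb T^d$. These bounds do not depend on $N$ or on the initial positions.

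Cover $[0,T]\times\mathbb T^d$ by $\epsilon^{-C}$ cubes of side $\theta/2$, and let $\nu=\exp(-\epsilon^{-d-4})$. On each cube, $v$ is within $\nu$ of its Taylor polynomial of degree $C\log(1/\nu)$. Round the coefficients, in variables rescaled by $\theta$, to precision $\nu^2$. This divides all possible fields into at most $\exp(\epsilon^{-C})$ classes of uniform diameter $O(\nu)$.

Since $T\le1/\epsilon$, the flows of two fields in one class differ by at most $C\nu T\exp(C\epsilon^{-d-3})$. Discretizing time as well, we obtain a deterministic family of at most $\exp(\epsilon^{-C})$ maps such that every possible $\Phi_t$ is uniformly within $\epsilon^{d+5}$ of some member $F$. Replacing $\Phi_t$ by $F$ changes $\nabla\zeta*(\Phi_t)_\#\xi_0$ by $O(\epsilon^3)$.

For fixed $F$, the function $\nabla\zeta*F_\#\xi_0$ averages $N$ independent centered elements of $L^2$, each of norm $O(\epsilon^{-d-1})$. Its expected norm is $O(\epsilon^{-d-1}N^{-1/2})$. By the bounded differences inequality, its norm exceeds $\epsilon^2/2$ with probability at most $\exp(-cN\epsilon^{2d+6})$. A union bound finishes the proof. □

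**Theorem 5.3.** *Suppose $\mathrm{Ent}(f)<\infty$. If $\Lambda=\Lambda_N\to\infty$ and $N\ge\Lambda^{A_d}$, then $\mathrm{KL}(f\,\|\,f_N)\to0$ almost surely.*

*Proof.* Almost surely, $\mu_0\rightharpoonup f$ and the bound of Lemma 5.2 holds for all large $N$. Then

$$\frac d{dt}\int f\log\det\nabla\Phi_t=\int g_t\,\nabla\cdot v_t=\langle\nabla u_t-\nabla\zeta*\xi_t,\nabla u_t\rangle\ge(1-\epsilon^2)\|\nabla u_t\|_2^2-\epsilon^2.$$

Consequently

$$\mathrm{KL}(f\,\|\,f_N)+(1-\epsilon^2)\int_0^T\|\nabla u_t\|_2^2\,dt\le\mathrm{Ent}(f)+\epsilon^2T.\tag{10}$$

It suffices to show that every subsequence has a further subsequence along which the integral has lower limit at least $\mathrm{Ent}(f)$.

By (10), $u$ is bounded in $L^2_tH^1_x$ on bounded time intervals. By Lemma 5.1, $\partial_tu$ is bounded there in $L^1_tH_x^{-d-3}$. The Aubin–Lions lemma (Simon 1987, Corollary 4) gives a subsequence with $u\to\rho$ strongly and $\nabla u\rightharpoonup\nabla\rho$ weakly in $L^2$, locally in time. Then $\mu\rightharpoonup\rho$, and Lemma 5.1 gives $v\mu\to-\rho\nabla\rho$ in distributions. Thus $\rho$ is a weakly continuous solution of (6).

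Since $E$ decreases, (10) and Poincaré's inequality give $E(t)\le C/t$. Hence, for smooth $\omega$ with compact time support in $(t_0,\infty)$,

$$\Big|\iint\omega\cdot v\,d\mu\,dt\Big|^2\le\frac C{t_0}\iint|\omega|^2d\mu\,dt.$$

Passing to the limit shows that $\rho|\nabla\rho|^2$ is integrable over $t>t_0$.

Denote spatial mollification by a superscript $\theta$. For $\nu>0$,

$$-\frac d{dt}\mathrm{Ent}(\rho^\theta+\nu)=\int\nabla\rho^\theta\cdot\frac{(\rho\nabla\rho)^\theta}{\rho^\theta+\nu}.$$

By Cauchy–Schwarz, the squared modulus of the fraction is at most $\nu^{-1}(\rho|\nabla\rho|^2)^\theta$, which converges in $L^1$ over $t_0<t<t_1$. The fraction therefore converges there in $L^2$ to $\rho\nabla\rho/(\rho+\nu)$. Letting $\theta\to0$ and then $\nu\to0$ gives, for almost every $t_0<t_1$,

$$\mathrm{Ent}(\rho_{t_0})-\mathrm{Ent}(\rho_{t_1})\le\int_{t_0}^{t_1}\|\nabla\rho_t\|_2^2\,dt.$$

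Now $\mathrm{Ent}(\rho_{t_1})\le\|\rho_{t_1}-1\|_2^2\le C/t_1$, while $\liminf_{t_0\to0}\mathrm{Ent}(\rho_{t_0})\ge\mathrm{Ent}(f)$. Thus $\int_0^\infty\|\nabla\rho_t\|_2^2\,dt\ge\mathrm{Ent}(f)$. Weak lower semicontinuity completes the proof. □

We now assume (A) and turn to rates. For $\tau\le T$ and $q\in\{2,\infty\}$, define

$$\mathcal X_q(R)=\sup_{t\le\tau}\|\Delta_R\mu_t\|_q+R\int_0^\tau\|\Delta_Rv_t\|_q\,dt.$$

We will prove by continuity in $\tau$ that, on $G$,

$$\mathcal X_\infty(R)\le BR^{-2\alpha}w(R)\quad\text{for all }R.\tag{11}$$

In the next two lemmas we work on $G$, assume (11), and take $t\le\tau$. The constants and the required size of $\Lambda$ may depend on $B$. Put $\eta=\alpha/(2d+12)$.

**Lemma 5.4.** *For each fixed $j\ge1$ and all $R$,*

$$\int_0^\tau\|v_t\|_{C^{1+\alpha}}dt\lesssim1,\qquad\int_0^\tau\|\nabla^jv_t\|_\infty dt\lesssim\Lambda^{j-1},\tag{12}$$

$$\|\Delta_R(\mu_t-\rho_t)\|_\infty+R\|\Delta_R(v_t+\nabla\rho_t)\|_\infty\lesssim R^{d+4}\Lambda^{-\alpha/2}.\tag{13}$$

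*If $\Lambda^{\eta/2}\le R\lesssim\Lambda$, then $\|P_R\mu_t\|_{C^\alpha}\lesssim1$, $P_R\mu_t\ge1/(2L)$, and*

$$\|P_R\mu_t-\rho_t\|_\infty+\int_0^\tau\|v_{t'}+\nabla\rho_{t'}\|_{C^1}dt'\lesssim\Lambda^{-\alpha\eta}.\tag{14}$$

*Proof.* Sum (11) up to frequency $A\Lambda$, and use (5) above that frequency. This gives (12), the Hölder bound on $P_R\mu_t$, and the bounds $\|u_t\|_{C^\alpha}\lesssim1$ and $\|\nabla u_t\|_\infty\lesssim\Lambda^{1-2\alpha}$.

The field $\omega=\nabla(-\Delta)^{-1}(u_t-\rho_t)$ then has $\|\nabla\omega\|_\infty\lesssim1$, so $\|\zeta*\omega-\omega\|_\infty\lesssim\epsilon$. Applying Lemma 5.1 to $\zeta*\omega$ gives

$$\frac d{dt}\|u_t-\rho_t\|_{-1}^2\le-\int(u_t-\rho_t)(u_t^2-\rho_t^2)+C\epsilon\Lambda^{1-2\alpha}\le C\sqrt\ell\,\Lambda^{-2\alpha}.$$

Together with (8), this yields $\|u_t-\rho_t\|_{-1}\le\Lambda^{-\alpha/2}$. The Fourier coefficients of $\mu_t$, $u_t$ and $K_\epsilon*\mu_t$ differ by at most $\epsilon^2|k|^2$, so (13) follows. For (14), use (13) below frequency $\Lambda^{\eta/2}$, and use (5), (7) and (11) above it. The lower bound follows from (14). □

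By (12), $\nabla\Phi_t$ and its matrix inverse are bounded in $C^\alpha$. We next track one frequency block along one trajectory. Given $R\ge\Lambda^\eta$, let $R'$ be a sufficiently small constant multiple of $\min(R,\Lambda)$, rounded to a power of two. For $x,k\in\mathbb R^d$, set

$$y_t=\Phi_t(x),\quad M_t=\nabla\Phi_t(x),\quad a_t=(P_{R'}\mu_t)(y_t),\quad k_t=M_t^{-\top}k,$$

$$\Theta_t=\int_0^ta_{t'}\lambda(k_{t'})\,dt',\qquad U_{R,t}=\mathrm{Op}\big[\psi_R(k_t)e^{-\Theta_t}\big].$$

For suitable constants $c\le1/16$ and $C$, write $\|h\|_{R,q}=\sum_{cR\le R_1\le CR}\|\Delta_{R_1}h\|_q$ and

$$\mathcal Y_q(R)=(R+\Lambda)^{-n}+\sum_{c\min(R,\Lambda)\le R_1\le C(R+\Lambda)}(1+R/R_1)\,\mathcal X_q(R_1).$$

**Lemma 5.5.** *For $R\ge\Lambda^\eta$ and $q\in\{2,\infty\}$,*

$$\|\Phi_t^*\Delta_R\mu_t-U_{R,t}\mu_0\|_q\le\ell^CR^{-\alpha}\mathcal Y_q(R),\tag{15}$$

$$\mathcal X_q(R)\le\ell^C\big(\|\mu_0\|_{R,q}+R^{-\alpha}\mathcal Y_q(R)\big),\tag{16}$$

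$$\|U_{R,t}h\|_2\lesssim\|h\|_{R,2}.\tag{17}$$

*Changing $(M,a)$ uniformly by a small amount $\theta$ changes $U_{R,t}h$ by at most $\ell^C\theta\|h\|_{R,2}$ in $L^2$.*

*Proof. An exact identity.* We use plane waves carried by the linearized flow, known in hydrodynamics as Kelvin modes. Fix $x$ and $t_1\le\tau$. For $p=\psi_R$ or $p=\lambda\psi_R$, and for $t\le t_1$, define on $\mathbb R^d$

$$\phi_t(z)=(2\pi)^{-d}\int p(k_{t_1})\,e^{\Theta_t-\Theta_{t_1}}e^{ik_t\cdot(z-y_t)}\,dk.\tag{18}$$

This is a Schwartz function with spectrum in an annulus $|k|\asymp R$. Let $r_t(z)=v_t(z)-v_t(y_t)-\nabla v_t(y_t)(z-y_t)$. Since $\dot k_t=-\nabla v_t(y_t)^\top k_t$,

$$\partial_t\phi+(v-r)\cdot\nabla\phi=a_t\lambda(D)\phi.$$

Also $\lambda(D)\mu=\nabla\cdot v$ and $\int\phi=0$, so $\int\lambda(D)\phi\,d\mu=\int\phi\,\nabla\cdot r=-\int r\cdot\nabla\phi$. Therefore

$$\frac d{dt}\int\phi_t\,d\mu_t=I_t:=\int r_t\cdot\nabla\phi_t\,(d\mu_t-a_t\,dz).\tag{19}$$

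At $t=t_1$ the pairing on the left equals $\Phi_{t_1}^*(p(D)\mu_{t_1})(x)$. At $t=0$, for $p=\psi_R$, it equals $U_{R,t_1}\mu_0(x)$.

*Size of the test function.* By (4) and (5), $|k|^j|\nabla^j\lambda|\lesssim\ell^j(1+\lambda)$. Since $T=\ell^2$, the function $\Theta=\Theta_{t_1}-\Theta_t$ satisfies $R^j|\nabla_k^j\Theta|\le\ell^C(1+\Theta)$. Hence the $j$th derivatives of the amplitude in (18) are at most $\ell^CR^{-j}\kappa$. Here $\kappa=1$ for $p=\psi_R$. For $p=\lambda\psi_R$, we may take any $\kappa\gtrsim\sup_k(1+\lambda(k_{t_1}))e^{-\Theta/2}$. Integration by parts gives

$$|\phi_t(z)|+R^{-1}|\nabla\phi_t(z)|\le\ell^C\kappa R^d(1+R|z-y_t|)^{-d-4}.\tag{20}$$

To choose $\kappa$ in the second case, use (12) to divide $[0,\tau]$ into $O(\ell)$ intervals $[\tau_i,\tau_{i+1}]$, each with $\int\|\nabla v\|_\infty\le1/\ell$. Suppose $t_1\in(\tau_i,\tau_{i+1}]$ and $\lambda(k_{t_1})\ge1$. Then $\epsilon^2|k_{t_1}|^2\le2\ell$. For $t'\in[\tau_i,t_1]$ we have $|k_{t'}|=(1+O(1/\ell))|k_{t_1}|$, and hence $\lambda(k_{t'})\gtrsim\lambda(k_{t_1})$. Since $a\ge1/(2L)$, we may take

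$$\kappa(t,t_1)=1+\min\Big(\Lambda^2,\frac1{t_1-\max(t,\tau_i)}\Big),\qquad\text{so that}\quad\int_t^\tau\kappa(t,t_1)\,dt_1\lesssim\ell^2.\tag{21}$$

This choice does not depend on $x$.

*The remainder.* Let $S\asymp R+\Lambda$, with a sufficiently large constant. Split $\mu_t-a_t$ into $P_{R'}\mu_t-a_t$, $(P_S-P_{R'})\mu_t$ and $(1-P_S)\mu_t$.

In the first part of $I_t$, we may replace $r_t$ by $(1-P_{R'})v_t$. Indeed, their difference times $P_{R'}\mu_t-a_t$ has spectrum in $|k|\le4R'$, which misses the spectrum of $\phi_t$. Moreover $|P_{R'}\mu_t(z)-a_t|\lesssim|z-y_t|^\alpha$. In the second part we use $|r_t(z)|\lesssim\|v_t\|_{C^{1+\alpha}}|z-y_t|^{1+\alpha}$. In the third part, disjointness of spectra lets us replace $r_t$ by the negligible field $(1-P_{S/4})v_t$.

With $H_R(z)=R^d(1+R|z|)^{-d-1}$, estimate (20) now gives

$$|I_t|\le\ell^C\kappa R^{-\alpha}\,H_R*\Big(R|(1-P_{R'})v_t|+\|v_t\|_{C^{1+\alpha}}|(P_S-P_{R'})\mu_t|+S^{-n}\Big)(y_t).$$

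Take the $L^q$ norm in $x$, using the Jacobian bounds for $\Phi_t$. The time integral of the $L^q$ norm of the large parenthesis is $O(\ell^2\mathcal Y_q(R))$. Thus (19) gives (15).

Only blocks with $R_1\asymp R$ contribute to $\int\phi_0\,d\mu_0$, so its $L^q$ norm is at most $\ell^C\kappa\|\mu_0\|_{R,q}$. This proves (16) for the first term of $\mathcal X_q$. For the second term, take $p=\lambda\psi_R$, integrate in $t_1$, and apply Fubini's theorem with (21). Conclude with $R\|\Delta_Rv\|_q\lesssim\|\Delta_R\lambda(D)\mu\|_q$.

*Removing the logarithm.* Differentiate the symbol of $U_{R,t}$ along the segment between two sets of coefficients $(M,a)$ at distance $\theta$. The derivative bounds above hold with an additional factor $\theta$. The kernel therefore changes by at most $\ell^C\theta H_R$, which proves the last assertion.

For (17), we may replace $h$ by the sum of its blocks with $R_1\asymp R$. Tile the torus by cubes $Q$ of side comparable to $R^{-1/2}$. For $x\in Q$, freeze $(M,a)$ at the center of $Q$, and replace $h$ by $h\mathbf 1_{3Q}$. The coefficients are $C^\alpha$ in $x$, so by (20) the error is at most $\ell^CR^{-\alpha/2}H_R*|h|\le H_R*|h|$. The frozen symbol is bounded by one, so the remaining term has $L^2$ norm at most $\|h\|_{L^2(3Q)}$. Sum the squares over $Q$. □

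**Lemma 5.6.** *There is a constant $B$ such that (11) holds on $G$ with $\tau=T$.*

*Proof.* Suppose (11) holds for some $\tau$. For $R\le\Lambda^\eta$, (7) and (13) give

$$\mathcal X_\infty(R)\le C_1R^{-3\alpha}+C\ell^2R^{d+4}\Lambda^{-\alpha/2}\le(C_1+1)R^{-2\alpha},$$

where $C_1$ is independent of $B$. For $R\ge\Lambda^\eta$, summing (11) gives $\mathcal Y_\infty(R)\lesssim R^{-2\alpha}w(R)$. Then (8) and (16) give

$$\mathcal X_\infty(R)\le\ell^CR^{-3\alpha}w(R)\le R^{-2\alpha}w(R).$$

Choose $B>C_1+1$ so large that (11) holds at $\tau=0$. The quantity $\sup_RR^{2\alpha}\mathcal X_\infty(R)/w(R)$ is continuous in $\tau$, because $\mathcal X_\infty(R)\le C_\Lambda R^d$ uniformly in $\tau\le T$. Whenever it is at most $B$, it is at most $C_1+1$. The claim follows. □

We can now compare the output with a linear estimator. Let $\bar k_t$ and $\bar\Theta_t$ be defined using the deterministic coefficients $\nabla\Psi_t(x)$ and $\rho_t(\Psi_t(x))$ in place of $M_t$ and $a_t$. Take $S_0\in(\Lambda/8,\Lambda/4]$ and $S\in[A\Lambda,2A\Lambda)$, where $A$ is a large constant. Define

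$$m(x,k)=\chi(\bar k_T/S)-\big(\chi(\bar k_T/S)-\chi(\bar k_T/S_0)\big)e^{-\bar\Theta_T}.\tag{22}$$

For a small constant $c_0>0$, define the bias

$$\mathfrak b=\Lambda^{-n}+\Big(\sum_{|k|\ge c_0\Lambda}|\hat f(k)|^2\Big)^{1/2}.$$

Put $\gamma=\alpha^2\eta/2$, $\sigma=\mathfrak b+\|\xi_0\|_*$, and $\sigma'=\mathfrak b+\Lambda^{-\gamma}\|\xi_0\|_*$.

**Lemma 5.7.** *On $G$,*

$$\|f_N-f-\mathrm{Op}[m]\xi_0\|_2\lesssim\sigma',\qquad W_2(f_N,f)\lesssim\frac\sigma\Lambda+\big\||D|^{-1}\xi_0\big\|_*.$$

*Proof. Step 1: high frequencies of the particles.* Take $\tau=T$, and let $Z_j=\sup_{R\ge c^j\Lambda}\mathcal X_2(R)/w(R)$. By (11), $Z_j\lesssim1$. If $c_0$ is small enough, (16) gives

$$Z_j\le\ell^C(\sigma+\Lambda^{-\alpha}Z_{j+1})\qquad\text{for }j\le n/\alpha+3.$$

Iterating, we obtain $Z_2\le\ell^C\sigma$. Hence $\mathcal Y_2(R)\le\ell^C\sigma w(R)$ for $R\ge\Lambda/16$. For these $R$, (15) and (17) give

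$$\|\Phi_t^*\Delta_R\mu_t-U_{R,t}\xi_0\|_2\lesssim\sigma'w(R),\qquad\|\Delta_R\mu_t\|_2\lesssim\sigma w(R).\tag{23}$$

*Step 2: low frequencies of the particles.* By Lemma 5.4,

$$\int|P_Sv_t|^2d\mu_t=\int|P_Sv_t|^2P_{4S}\mu_t\ge\frac1{2L}\|P_Sv_t\|_2^2,$$

and $v_t-P_Sv_t$ is negligible. Since $\lambda\ge1$ at nonzero lattice frequencies up to $\Lambda$,

$$\|v_t\|_2^2\ge E(t)-\sum_{|k|>\Lambda}e^{-\epsilon^2|k|^2}|\hat\mu_t(k)|^2\ge E(t)-C\sigma^2\Lambda^{-2}.$$

The last step uses (23) and $e^{-\epsilon^2|k|^2}\le\Lambda^{-2}e^{2-2|k|^2/\Lambda^2}$ for $|k|>\Lambda$. Lemma 5.1 now gives $E'\le-E/C+C\sigma^2\Lambda^{-2}$. As $E(0)\lesssim1$ and $T=\ell^2$, we get $E(T)\lesssim\sigma^2\Lambda^{-2}$.

We have $e^{\epsilon^2|k|^2}\le\Lambda^{1/2}$ for $|k|\le\Lambda/2$, and $|k|^{-2}\le e^{-\epsilon^2|k|^2}$ for $2\pi\le|k|\le\Lambda$. Using (23) above $\Lambda$, we conclude that

$$\|P_{S_0}(\mu_T-1)\|_2\lesssim\Lambda^{-3/4}\sigma,\qquad\|P_S(\mu_T-1)\|_{-1}\lesssim\sigma/\Lambda.\tag{24}$$

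*Step 3: transport of the sampling error.* By (12), the chain rule and induction, $\|\nabla^j\Phi_t\|_\infty\lesssim\Lambda^{j-1}$ for $j\ge1$. The dual norm of $\|\cdot\|_*$ is equivalent to $\sum_{j\le d}\Lambda^{-j}\|\nabla^j\phi\|_2$. Composing $\phi$ with $\Phi_t$ therefore increases this norm, both for $\phi$ and for its gradient, by at most a constant factor. By duality,

$$\|\xi_t\|_*\lesssim\|\xi_0\|_*,\qquad\big\||D|^{-1}\xi_t\big\|_*\lesssim\big\||D|^{-1}\xi_0\big\|_*.\tag{25}$$

For $R\in\{S/8,S\}$, use (18) with $p=\chi(\cdot/R)$ and $a=0$. Then (20) holds with $\kappa=1$, and $\frac d{dt}\int\phi_t\,d\xi_t=\int r_t\cdot\nabla\phi_t\,d\xi_t$. As in Lemma 5.5, the frequencies of $\xi_t$ above $C\Lambda$ contribute negligibly, and the others contribute with a factor $\ell^C\Lambda^{-\alpha}\|v_t\|_{C^{1+\alpha}}$. By (12) and (25),

$$\big\|\Phi_t^*P_R\xi_t-\mathrm{Op}[\chi(k_t/R)]\xi_0\big\|_2\lesssim\sigma'.\tag{26}$$

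*Step 4: high frequencies of $g_t$.* If $|k_t|\ge S/8$, then $|k_{t'}|\gtrsim S$ for all $t'$, with a constant independent of $A$. Thus $\Theta_t$ is negligible there by (5). Subtracting (26) from (23) on these frequencies gives

$$\|(P_S-P_{S/8})g_t\|_2\lesssim\sigma'.$$

The function $h_t=(1-P_S)g_t$ solves

$$\partial_th+\nabla\cdot(hv)=\nabla\cdot([P_S,v]g).$$

Writing out the kernel of the commutator gives the standard bound $\|\nabla\cdot([P_S,v]\phi)\|_2\lesssim\|\nabla v\|_\infty\|\phi\|_2$. Also $[P_S,P_{S/8}v]P_{S/8}g=0$ and $\|g_t\|_2\lesssim1$, so the contribution of $P_{S/8}g$ is negligible. The rest of the source has norm at most $C\|\nabla v_t\|_\infty(\|h_t\|_2+\sigma')$. Since $\|h_0\|_2\le\mathfrak b$, Grönwall's inequality and (12) give $\|h_T\|_2\lesssim\sigma'$.

*Step 5: conclusion.* We have

$$1-g_T=P_S\xi_T-P_S(\mu_T-1)-h_T.\tag{27}$$

By (3), (23), (24) and (26), the first claim holds with $k_T,\Theta_T$ in place of $\bar k_T,\bar\Theta_T$, where each block uses its own coefficient $a$. By (14), Grönwall's inequality and Hölder continuity, the two sets of coefficients differ by $O(\Lambda^{-\alpha^2\eta})$. The perturbation bound of Lemma 5.5, whose proof also covers $\chi(k_T/S)$, shows that exchanging them costs $O(\sigma')$.

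For the second claim, $\Phi_T^{-1}$ is uniformly Lipschitz and sends $1$ and $g_T$ to $f_N$ and $f$. Combine the inequality $W_2(1,g_T)\le2\|1-g_T\|_{-1}$ (Peyre 2018) with (24), (25), (27) and $\|h_T\|_{-1}\le\|h_T\|_2/S$. □

**Theorem 5.8.** *Assume (A). On the event $G$, which has probability at least $1-N^{-2}$, the maps $\Phi_T^{\pm1}$ are $C$-Lipschitz. Moreover,*

$$\mathbb E\big[\mathbf 1_G\|f_N-f\|_2^2\big]+\mathbb E\|f_N-f\|_1^2\lesssim\mathfrak b^2+\frac{\Lambda^d}N,\qquad\mathbb E\,W_2^2(f_N,f)\lesssim\frac{\mathfrak b^2}{\Lambda^2}+\frac{\varrho_d}N.$$

*In particular, let $s>0$ and $\Lambda=N^{1/(2s+d)}$. Uniformly over $\mathcal F(s,L)$, the first bound is $O(N^{-2s/(2s+d)})$, and*

$$\mathbb E\,W_2^2(f_N,f)\lesssim\begin{cases}N^{-1},&d=1,\\N^{-1}\log N,&d=2,\\N^{-2(s+1)/(2s+d)},&d\ge3.\end{cases}$$

*Proof.* The Lipschitz bounds follow from (12) and Lemma 5.6. Let $\Gamma_x(z)=\sum_km(x,k)e^{ik\cdot z}$. The symbol $m$ is deterministic and even in $k$, takes values in $[0,1]$, and vanishes for $|k|\ge C\Lambda$. Hence

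$$N\,\mathbb E|\mathrm{Op}[m]\xi_0(x)|^2=\operatorname{Var}\Gamma_x(x_1-x)\le L\sum_km(x,k)^2\lesssim\Lambda^d.\tag{28}$$

Apply Lemma 5.7 and (9). The $L^1$ and $W_2$ distances are bounded, so $G^c$ contributes $O(N^{-2})$. For $f\in\mathcal F(s,L)$, take $\beta=\delta=\min(s,1/2)$ and $n\ge s$. Then $\mathfrak b\lesssim\Lambda^{-s}$. □

Two consequences concern the use of the algorithm. First, on $G$, replacing $v$ in (2) by a learned Lipschitz field $\tilde v$ moves each output by at most $C\int_0^T\|\tilde v_t-v_t\|_\infty dt$. This follows from (12), and $C$ does not grow with $T$ or $1/\epsilon$.

Second, a small modification gives the same total variation rate for $C^s$ densities that vanish. Replace each training point by a uniform point with probability $1/2$, so that Theorem 5.8 applies to $(1+f)/2$. Accept an output $x$ with probability $(1-1/(2f_N(x)))_+$, where $\log f_N(x)$ is the integral of $\nabla\cdot v$ along its trajectory. The accepted density is proportional to $(2f_N-1)_+$, and so lies within $4\|f_N-(1+f)/2\|_1$ of $f$ in $L^1$.

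It remains to identify which frequencies of the sample the algorithm retains. Let $\mathbb B$ be the open unit ball, and define the window

$$\mathcal W(x)=\bigcup_{t\ge0}\nabla\Psi_t(x)^\top\mathbb B.$$

**Theorem 5.9.** *Fix $f$, and let $\Lambda\to\infty$ with (A) and $\mathfrak b^2=o(\Lambda^d/N)$. Then*

$$\frac N{\Lambda^d}\,\mathbb E\big[\mathbf 1_G(f_N(x)-f(x))^2\big]\longrightarrow\frac{f(x)\,|\mathcal W(x)|}{(2\pi)^d}\quad\text{in }L^1(\mathbb T^d).$$

*The hypotheses hold for $f\in\mathcal F(s,L)$, $n\ge s$ and $\Lambda=N^\theta$, where $1/(2s+d)<\theta<1/d$.*

*Proof.* We always have $|\mathrm{Op}[m]\xi_0|\lesssim\Lambda^d$. By Lemma 5.7, (9) and $\mathbb P(G^c)\le N^{-2}$,

$$\mathbb E\big\|\mathbf 1_G(f_N-f)-\mathrm{Op}[m]\xi_0\big\|_2^2=o(\Lambda^d/N).$$

It therefore suffices to evaluate (28). By the argument for (20), $\Gamma_x$ is the periodization of a kernel bounded by $\ell^C\Lambda^d(1+\Lambda|z|)^{-d-4}$. Thus $\mathbb E\,\Gamma_x(x_1-x)=O(\ell^C)$. Replacing $f$ by $f(x)$ in the second moment costs $O(\ell^C\Lambda^{d-\beta})$, and removing the periodization costs $O(1)$. Plancherel's theorem gives

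$$\Lambda^{-d}\operatorname{Var}\Gamma_x(x_1-x)=(2\pi)^{-d}\int_{\mathbb R^d}m(x,\Lambda k)^2\,dk+o(1).$$

Now $\lambda(\Lambda\bar k_t)=|\bar k_t|^2\Lambda^{2-2|\bar k_t|^2}$. If $k\in\mathcal W(x)\setminus\{0\}$, then $0<|\bar k_t|<1$ on some time interval, so $\bar\Theta_T(x,\Lambda k)\to\infty$. Also $|\bar k_T|\le A$ by the bi-Lipschitz bound on $\Psi_t$. Hence $m(x,\Lambda k)\to1$.

If instead $\inf_t|\bar k_t|>1$, then $\bar\Theta_T(x,\Lambda k)\to0$ and $m(x,\Lambda k)\to0$. The remaining set $\{\inf_t|\bar k_t|=1\}$ meets each ray once, so it has measure zero. Dominated convergence in $k$ and $x$ completes the proof. □

The limit is the variance of a Fourier projection onto $\Lambda\mathcal W(x)$. A frequency is retained when the porous medium flow stretches it below $\Lambda$ at some time. Since $\det\nabla\Psi_t=f/(\rho_t\circ\Psi_t)\to f$, we have $|\mathcal W(x)|\ge\max(1,f(x))\,|\mathbb B|$. In one dimension, the local cutoff is exactly $\Lambda f(x)/\inf_t\rho_t(\Psi_t(x))$.

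## 6 Conclusion

With its exact empirical vector field, deterministic diffusion recovers every density of finite entropy. For positive Hölder densities it behaves as a Fourier cutoff shaped by the porous medium flow, and it attains minimax rates at every smoothness.

The results concern continuous time and periodic boundary conditions, and the optimal kernel width depends on the smoothness. The exponent $A_d$ in Theorem 5.3 has not been optimized. We do not know whether $N\ge\Lambda^{d+\delta}$, which suffices for positive Hölder densities, also suffices for the unmodified algorithm when the density vanishes.
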